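\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gb}{\bar\gamma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sub}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}

\title{Test Risk of Stochastic Gradient Dynamics to Every Order,\\ Uniformly in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the test risk of stochastic gradient descent (SGD) and of stochastic gradient flow (SGF) when the learning rate $\gamma$ scales as the inverse of the dimension $d$. Veiga, Remizova and Macris derived the first stochastic correction to gradient flow by a heuristic Laplace approximation. We prove an expansion to every order: for each $M$, a closed deterministic system gives the test risk with error $O((\gamma d)^{M+1})$, with a constant independent of the dimension and of the sample size. The result covers smooth nonconvex multi-index losses and every data set with bounded empirical covariance. It is uniform in time under strong convexity, and the exponent is sharp. In particular, the test risks of SGD and SGF differ by $O((\gamma d)^2+\gamma)$. The expansion is taken around a self-consistent mean. We show by an example that the expansion around gradient flow is not uniform in the dimension, already at first order. We apply the results to the weak features model with a general loss.
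\end{abstract}

\section{Introduction}

How much does the noise of stochastic gradient descent (SGD) change the test risk, compared with gradient flow (GF)? A common way to approach this question is to replace SGD by a diffusion, the stochastic gradient flow (SGF), and to expand in the learning rate $\gamma$. Veiga, Remizova and Macris~\cite{VRM} did so with a formal path integral. They approximate SGF by GF plus a centered Gaussian process, give the covariance of that process, and deduce the first correction to the test risk of a weak features model in the scaling $\gamma=\gamma'/d$.

In this scaling the classical error bounds for small noise expansions are of little use. The noise acts in $d$ directions, and the norms of the higher derivatives of the training loss can grow as powers of $d$. In this work we construct an expansion whose remainder is controlled by $\gamma'$ alone.

Let $\rho$ bound the squared norm of a data point, so that typically $\rho\asymp d$, and put $\gb=\gamma\rho$. The \textbf{main contributions} are the following. We describe them here for losses with bounded derivatives.

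\begin{description}[wide=2pt]
\item[C1] For every $M\ge0$ we give a closed system that determines the test risk of SGF, and of discrete-time SGD, up to $O(\gb^{M+1})$ (Theorem~\ref{thm:main}). The bound is non-asymptotic, dimension-free and sharp in the exponent. It needs no randomness or delocalization of the data, and no convexity on bounded time intervals. Under strong convexity it holds for all times. The case $M=0$ proves the Gaussian approximation of~\cite{VRM} in mean square.
\item[C2] At first order the system consists of two differential equations, for a mean and a covariance. They predict the risks of both dynamics, which therefore differ by $O(\gb^2+\gamma)$ (Theorem~\ref{thm:one}). The feedback of the covariance on the mean can be neither dropped nor linearized. In one example the true correction to GF is $-2\gb$ to leading order, the Gaussian approximation of~\cite{VRM} gives $+2\gb$, and the first-order Taylor term in $\gamma$ is $-2e^{-2}\gb$ (Proposition~\ref{prop:counter}).
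\item[C3] For the weak features model we obtain the test risk to every order in $\gamma'$, at every finite size and for every set of features, with a general smooth loss (Corollary~\ref{cor:weak}). For the square loss, the first-order correction is always a lower bound (Proposition~\ref{prop:square}).
\end{description}

\paragraph{Relation to previous work --}
Small noise expansions of a fixed diffusion are classical~\cite[Chapter~2]{FW}. For SGD, weak approximations and expansions in $\gamma$ are proved in~\cite{LTE,DDB,Feng}, including uniformly in time, and in~\cite{Cerrai} for iterates in a Hilbert space. These works let $\gamma\to0$ for a fixed problem.

For least squares, the regime $\gamma\asymp1/d$ is described by Volterra equations~\cite{PLPP,PPAP}, under invariance or delocalization assumptions on the data. For nonlinear losses, the strongest results we know are the dynamical mean-field limits of Fan and Wang~\cite{FanWang}, for SGD and SGF, and of Nishiyama and Imaizumi~\cite{NI}, for SGF. These limits do not require $\gamma'$ to be small, and in that respect our results do not contain them. On the other hand, they assume data with independent isotropic entries, $n$ proportional to $d\to\infty$, and a bounded time interval, and they give no error bound at finite size. Fan and Wang show that the limits of SGD and SGF differ, and that both tend to that of GF as $\gamma'\to0$. Nishiyama and Imaizumi expect, and observe numerically, that SGF approximates SGD well for small $\gamma'$. Theorem~\ref{thm:one} shows that the two risks agree one order beyond their distance to GF, with no distributional assumption.

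Coupled equations for the mean and covariance of a learning process go back at least to Heskes and Kappen~\cite{HK}. Schmid and Murray~\cite{SM} recently derived refined ones by a formal Gaussian closure. The form of our first-order system is thus not new; our contribution is the error bound and the higher orders. Expanding around the mean to remove reducible diagrams is the idea behind the effective action of field theory~\cite{Jackiw}. Our estimate for the remaining diagrams adapts the inequality of Mingo and Speicher~\cite{MS} for graphs of matrices, and their method of proof. Diagram expansions of first-order methods on deterministic matrices also appear in~\cite{GJKP}.

\paragraph{Outline --}
Section~\ref{sec:model} defines the dynamics and the assumptions. Section~\ref{sec:general} states the general expansion, tests it on a solvable example and makes the first order explicit. Section~\ref{sec:weak} treats weak features. The proofs are in the appendices.

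\section{Stochastic dynamics and assumptions}\label{sec:model}

The parameter is $w\in\R^D$. Sample $i\in[n]$ consists of a matrix $A_i\in\R^{K\times D}$ and a function $\ell_i:\R^K\to\R$, which contains the label. Writing $\av{\cdot}$ for the average over $i$, the training loss and the test risk are
\[
L(w)=\av{\ell_i(A_iw)}+\frac{\lambda_0}{2}|w|^2,\qquad R(w)=\E_*\,\ell_*(A_*w),
\]
where $(A_*,\ell_*)$ is a random test sample. Generalized linear models have $K=1$. Multi-class models, and two-layer networks with fixed output weights, have $K$ equal to the number of classes or hidden units. The training set and the starting point $w_0$ are fixed. The expectation $\E$ and the $L^q$ norm $\|\cdot\|_q$ refer to the noise of the algorithm, and $\|\cdot\|$ is the operator norm. Put
\[
g_i(w)=A_i^\top\nabla\ell_i(A_iw),\qquad H=\nabla^2L,\qquad \Sigma=\av{g_ig_i^\top}-\av{g_i}\av{g_i}^\top .
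\]

Both dynamics take the form
\begin{equation}\label{eq:dyn}
\dd w_t=-\nabla L(w_t)\,\dd t-\sum_{i=1}^n g_i(w_t)\,\dd\eta_{t,i}.
\end{equation}
For SGD, $t\in\gamma\mathbb N$, the symbol $\dd$ is the forward difference, $\dd t=\gamma$, and $\dd\eta_{t,i}=\gamma(\mathbf 1\{I_t=i\}-1/n)$ with $I_t$ independent and uniform on $[n]$. For SGF, \eqref{eq:dyn} is an It\^o equation and $\eta_{t,i}=\sqrt{\gamma/n}\,(W_{t,i}-\av{W_{t,i}})$ with $W$ a standard Brownian motion in $\R^n$. Its diffusion matrix is $\gamma\Sigma$, as in~\cite{VRM}. In both cases $\E[\dd\eta_i\,\dd\eta_j]=\gamma(\delta_{ij}/n-1/n^2)\,\dd t$. Hence, for adapted vectors $v_i$,
\begin{equation}\label{eq:iso}
\E\Big|\sum_iv_i\,\dd\eta_i\Big|^2\le\gamma\,\av{\E|v_i|^2}\,\dd t .
\end{equation}

Fix an integer $M\ge0$ and numbers $\kappa,\rho\ge1$. We assume:
\begin{enumerate}[label=(A\arabic*)]
\item The derivatives of orders $2,\dots,2M+3$ of $\ell_i$ and $\ell_*$ are continuous and bounded in norm by $\kappa$. Also $0\le\lambda_0\le\kappa$, and $\ell_*(0)$ and $|\nabla\ell_*(0)|^2$ are integrable.
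\item $\|A_i\|^2\le\rho$ for all $i$, and $\av{A_i^\top A_i}\preceq\kappa I$.
\item $\E_*\exp(\|A_*\|^2/\rho)\le\kappa$, and $\E_*A_*^\top A_*\preceq\kappa I$.
\end{enumerate}
We work in one of two time regimes.
\begin{itemize}
\item[(F)] Time is restricted to $t\le T<\infty$. Here we set $V=\R^D$.
\item[(S)] Time is unrestricted, and $u^\top H(w)u\ge\lambda|u|^2$ for some $\lambda>0$, all $w$ and all $u\in V$. Here $V=\R^D$ if $\lambda_0>0$, and $V\neq\{0\}$ is the span of the rows of the $A_i$ if $\lambda_0=0$.
\end{itemize}
The letter $c$ denotes constants that depend only on $M,K,\kappa$, and on $T$ in case (F) or $\lambda$ in case (S). \emph{They do not depend on $n$, $D$, $\rho$ or $\gamma$.} Recall that $\gb=\gamma\rho$.

\section{General expansion around the mean}\label{sec:general}

Let $J=2M+1$. Given a vector $\mu$, random vectors $\xi^1,\dots,\xi^J$ and a smooth map $F$, let $F^{[m]}$ be the coefficient of $\theta^m$ in the Taylor expansion of $F(\mu+\theta\xi^1+\dots+\theta^J\xi^J)$ at $\theta=0$. For instance,
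\[
F^{[0]}=F(\mu),\qquad F^{[1]}=\nabla F(\mu)[\xi^1],\qquad F^{[2]}=\nabla F(\mu)[\xi^2]+\tfrac12\nabla^2F(\mu)[\xi^1,\xi^1].
\]
We define a deterministic path $\mu_t$ and centered processes $\xi^m_t$, $1\le m\le J$, by
\begin{align}
\dd\xi^m&=-\big((\nabla L)^{[m]}-\E(\nabla L)^{[m]}\big)\dd t-\sum_ig_i^{[m-1]}\,\dd\eta_i, & \xi_0^m&=0,\label{eq:xi}\\
\dd\mu&=-\sum_{m=0}^J\E(\nabla L)^{[m]}\,\dd t, & \mu_0&=w_0.\label{eq:mu}
\end{align}
The prediction of order $M$ for the test risk is
\begin{equation}\label{eq:RM}
R_M(t)=\sum_{m=0}^J\E R^{[m]}_t .
\end{equation}

\paragraph{A closed deterministic system --}
Give each coordinate of $\xi^m$ the weight $m$. The drift in~\eqref{eq:xi} has weight at most $m$, and the noise coefficient has weight $m-1$. So $\mu$ and the finitely many moments of weight at most $J$ satisfy a closed system, which determines $R_M$. For SGD it is an explicit recursion. For SGF it is, by It\^o's formula, an ordinary differential equation with a $C^1$ right-hand side, and so has a unique local solution. Given $\mu$ and the moments of lower weight, the moments of each weight solve a linear equation. If the $\nabla\ell_i$ are bounded, the coefficients of these equations are bounded in $\mu$, and the solution is global.

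\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)} and \textup{(F)} or \textup{(S)}, and let $w$ be SGD or SGF. Let $(\mu,\xi)$ solve \eqref{eq:xi}--\eqref{eq:mu} up to time $t$. Let $B\ge1$ satisfy $|\nabla\ell_i(A_i\mu_s)|\le B$ for all $i$ and all $s\le t$, and put $\eps=\gb B^2$. If $\eps\le1/c$, then
\begin{align}
\Big\|w_t-\mu_t-\sum_{m=1}^{J}\xi_t^m\Big\|_2&\le c\,\eps^{M+1},\label{eq:strong}\\
\big|\E R(w_t)-R_M(t)\big|&\le c\,\big(1+|\nabla R(\mu_t)|\big)\,\eps^{M+1}.\label{eq:weak}
\end{align}
In particular, if $|\nabla\ell_i|$ and $|\nabla\ell_*|$ are bounded by $\kappa$, both errors are at most $c\,\gb^{M+1}$.
\end{theorem}

For SGF and $M=0$, the path $\mu$ is GF and $\xi^1$ is the Gaussian process $\sqrt\gamma\,z$ of~\cite{VRM}. Thus their approximation has error $O(\eps)$ in $L^2$, in any dimension.

\paragraph{Why the dimension drops out --}
A moment of the $\xi^m$ is a sum over graphs. The vertices carry averages over samples, and the edges carry propagators of the linearized flow. The centering in~\eqref{eq:xi} cancels every graph that has a bridge, that is, an edge whose removal disconnects it. A bridgeless graph can be evaluated as a product of operators, and doing so costs one factor $\rho$ for each factor $\gamma$. It follows that every $A_i\xi^m$ is of order $\eps^{m/2}$. Taylor's formula is then applied to each $\ell_i$ in $\R^K$, and the norms of the higher derivatives of $L$ never enter.

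\subsection{A solvable example}\label{sec:example}

Take $K=1$, $n=3D$, $\lambda_0=0$ and $w_0=0$. For each $j\in[D]$ use three samples with $A_i=\sqrt D\,e_j^\top$ and losses $2z$, $-z$, $-z$. Let $A_*=\sqrt D\,e_j^\top$ with $j$ uniform, and let $\ell_*$ be $\cos$ or $\sin$. The assumptions hold with $\rho=D$ and $\kappa=3$. Since $L=0$ and the $g_i$ are constant, we have $\mu=0$, $\xi^1=w$ and $\xi^m=0$ for $m\ge2$. Put $z_t=\sqrt D\,e_1\cdot w_t$.

Under SGF, $z_t\sim\mathcal N(0,2\gb t)$. For $\ell_*=\cos$ this gives
\[
\E R(w_t)=e^{-\gb t},\qquad R_M(t)=\sum_{k\le M}\frac{(-\gb t)^k}{k!}.
\]
The exponent in~\eqref{eq:weak} is therefore sharp for every $M$.

Under SGD, $\E e^{\mathrm iz_t}=(1+(\chi-1)/D)^{t/\gamma}$, where $\chi=\frac13(e^{-2\mathrm i\gb}+2e^{\mathrm i\gb})=1-\gb^2+\frac{\mathrm i}3\gb^3+O(\gb^4)$. For $\ell_*=\sin$ and bounded $t$ we obtain, uniformly in $D$,
\begin{equation}\label{eq:skew}
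\E R(w_t^{\rm SGD})-\E R(w_t^{\rm SGF})=\tfrac13\gb^2t+O(\gb^3).
\end{equation}
The second-order modified equation of~\cite{LTE} only adds a multiple of $\nabla|\nabla L|^2$ to the drift. It coincides with SGF here and has the same error.

\subsection{Test risk of SGF and SGD at first order}

For a matrix $C$, let $\nabla^3L[C]$ be the vector with coordinates $\sum_{k,l}C_{kl}\,\partial_{jkl}L$. Consider the differential equations
\begin{equation}\label{eq:one}
\dot\mu=-\nabla L(\mu)-\tfrac12\nabla^3L(\mu)[C],\qquad
\dot C=-H(\mu)C-CH(\mu)+\gamma\Sigma(\mu),
\end{equation}
with $\mu_0=w_0$ and $C_0=0$, and set
\[
\mathcal E(t)=R(\mu_t)+\tfrac12\Tr\big(\nabla^2R(\mu_t)\,C_t\big).
\]

\begin{theorem}\label{thm:one}
Assume \textup{(A1)--(A3)} with $M=1$, and \textup{(F)} or \textup{(S)}. Suppose that $\sup_{i,z}|\nabla\ell_i(z)|$, $|w_0|$ and $|\nabla R(0)|$ are at most $\kappa$. If $\gb\le1/c$, then
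\[
\big|\E R(w_t^{\rm SGF})-\mathcal E(t)\big|\le c\,\gb^2,\qquad
\big|\E R(w_t^{\rm SGD})-\mathcal E(t)\big|\le c\,(\gb^2+\gamma),
\]
the latter for $t\in\gamma\mathbb N$. Hence the test risks of SGD and SGF differ by at most $c(\gb^2+\gamma)$.
\end{theorem}

By~\eqref{eq:skew} with $D\to\infty$, the term $\gb^2$ in this comparison cannot be improved.

There are two natural ways to simplify~\eqref{eq:one}. Let $C^0$ solve the covariance equation along the gradient flow $w^{\rm GF}$; this is the covariance found in~\cite{VRM}. Let $\nu$ solve
\[
\dot\nu=-H(w^{\rm GF})\nu-\tfrac12\nabla^3L(w^{\rm GF})[C^0],\qquad\nu_0=0 .
\]
Compare the true gap $G(t)=\E R(w^{\rm SGF}_t)-R(w_t^{\rm GF})$ with
\[
G_{\rm Gauss}(t)=\tfrac12\Tr\big(\nabla^2R(w_t^{\rm GF})\,C^0_t\big),\qquad
G_{\rm Taylor}(t)=G_{\rm Gauss}(t)+\nabla R(w_t^{\rm GF})\cdot\nu_t .
\]
The first is the leading correction given by a Gaussian centered at GF. The second comes from linearizing~\eqref{eq:one} at $\gamma=0$. By Theorem~\ref{thm:one}, it is the exact first-order Taylor term of $G$ in $\gamma$ for each fixed data set. Neither has error $o(\gb)$ uniformly in the dimension.

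\begin{proposition}\label{prop:counter}
There are problems of dimension $D=N+1$, $N\ge3$, satisfying the hypotheses of Theorem~\ref{thm:one} with $K=1$, $\kappa=8$, $\rho=D$ and $T=4$, such that, up to errors $O(\gb^2+N^{-1/2})$,
\[
G(4)=-2\gb,\qquad G_{\rm Gauss}(4)=2\gb,\qquad G_{\rm Taylor}(4)=-2e^{-2}\gb .
\]
\end{proposition}

That noise can lower the test risk of a nonlinear model is known; see for example~\cite{Pesme}. The point of the proposition is the failure of the Taylor term. The mean moves only by $O(\gb)$, but this can change a single $A_i\mu$ by an amount of order $\gb\sqrt\rho$, far outside the range in which $\nabla\ell_i$ is close to linear.

\section{Application to a weak features model}\label{sec:weak}

\subsection{Setting}

As in~\cite{VRM}, the inputs $x_1,\dots,x_n$ and the test input $x_*$ are independent $\mathcal N(0,I_d)$ vectors, $d=\psi n$ and $\gamma=\gamma'/d$. The learner sees only the coordinates in a set $\sub\subseteq[d]$ of size $p$. We allow arbitrary labels $y_i$, and $K$ weight vectors $w=(w^1,\dots,w^K)\in\R^{Kp}$. Thus
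\[
A_iw=(w^k\cdot x_{i,\sub})_{k\le K},\qquad \ell_i(z)=\ell(z,y_i),
\]
and likewise for the test sample. The model of~\cite{VRM} has $K=1$, $\lambda_0=0$, the square loss, and labels $\beta\cdot x$ plus independent noise.

\subsection{Test risk for general losses and for the square loss}

\begin{corollary}\label{cor:weak}
Let $M\ge1$. Suppose that the $z$-derivatives of $\ell$ of orders $1,\dots,2M+3$ are continuous and bounded by $\kappa_0$, that $\lambda_0,|w_0|\le\kappa_0$, and that $\ell(0,y_*)$ is integrable. There is $c=c(M,K,\kappa_0,\psi,T)$ such that the following holds with probability at least $1-e^{-n/2}$ over the inputs, for all $\sub$, all $\gamma'\le1/c$ and all $t\le T$. For both dynamics,
\[
|\E R(w_t)-R_M(t)|\le c\,\gamma'^{\,M+1},
\]
and both risks are within $c(\gamma'^{\,2}+\gamma'/d)$ of $\mathcal E(t)$. If $\ell$ is convex in $z$ and $\lambda_0>0$, the same holds for all $t\ge0$, with $c$ depending on $\lambda_0$ instead of $T$.
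\end{corollary}

This covers logistic and multi-class regression, smooth robust regression, and two-layer $\tanh$ networks with fixed output weights trained with the square loss on bounded labels.

For linear least squares, the number $B$ of Theorem~\ref{thm:main} is essentially the largest residual. A direct argument removes it.

\begin{proposition}\label{prop:square}
Let $K=1$, $\lambda_0=0$, $\ell_i(z)=\frac12(z-y_i)^2$ and $R(w)=\frac12|w-\beta_\sub|^2+\mathrm{const}$. Assume \textup{(A2)} and $\gamma\kappa\le1$. Then $\mu$ is gradient flow for SGF and gradient descent for SGD, and for all $M\ge0$ and all $t$,
\[
0\le\E R(w_t)-R(\mu_t)-\frac12\sum_{m=1}^M\E|\xi_t^m|^2\le\frac{L(w_0)}{\kappa}\sum_{k>M}\frac{(\kappa\gb t)^k}{k!}.
\]
\end{proposition}

\subsection{Discussion}

For SGF, the term $\frac12\E|\xi^1_t|^2$ is the correction of~\cite{VRM}, before they replace the individual losses in $\Sigma$ by their average. Proposition~\ref{prop:square} shows that it is accurate to $O(\gamma'^{\,2})$ on bounded time intervals and that it can only underestimate the gap. This is the direction of the discrepancy in their simulations, which were run at $\gamma'=1$. The series is a finite-size counterpart of the Neumann series for the Volterra equation of~\cite{PLPP,PPAP}, and we claim no novelty for its high-dimensional limit.

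The square loss is special because $\nabla^3L=0$, so that the noise does not move the mean. For the losses of Corollary~\ref{cor:weak}, the displacement of the mean enters at the same order as the covariance.

\section{Conclusion}

We have shown that, once the expansion is centered at a self-consistent mean, the learning rate times the squared norm of a data point controls the test risk of SGD and SGF to every order. Three limitations remain. For non-quadratic losses we do not prove convergence as $M\to\infty$. The constants depend on the number $K$ of indices, so wide networks are not covered. Finally, without strong convexity the constants grow with the time horizon.

\appendix
\numberwithin{equation}{section}

\section{A bound for bridgeless graphs}\label{app:graph}

Let $\Gamma$ be a finite connected multigraph with at least two vertices, no self-loops, and a root $o$. The vertices $v\ne o$ carry independent random labels $\omega_v$. The label $\omega_v$ determines a weight $a_v\in[-1,1]$ and, for each edge $e$ at $v$, a vector $y_{v,e}\in\R^D$ with
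\begin{equation}\label{eq:y}
|y_{v,e}|^2\le\rho,\qquad\E\,y_{v,e}y_{v,e}^\top\preceq\kappa I .
\end{equation}
The root carries arbitrary deterministic vectors $y_{o,e}$. Each edge $e=(v,v')$ carries a deterministic matrix $Q_e$, which is transposed if the edge is reversed. Define
\[
\operatorname{val}(\Gamma)=\E\prod_{v\ne o}a_v\prod_{e=(v,v')}y_{v,e}^\top Q_e\,y_{v',e}.
\]

\begin{lemma}\label{lem:graph}
If $\Gamma$ has no bridge, then
\[
|\operatorname{val}(\Gamma)|\le\prod_{e\ni o}|y_{o,e}|\ \prod_e\|Q_e\|\ \prod_{v\ne o}\kappa\,\rho^{\deg(v)/2-1}.
\]
\end{lemma}

\begin{proof}
We use induction on the number of vertices.

\emph{Graphs with a cut vertex.} Let $v$ be a cut vertex, and let $S$ be a component of $\Gamma-v$ that does not contain $o$. Let $\Gamma'$ be the graph induced on $S\cup\{v\}$, rooted at $v$, and let $\Gamma''=\Gamma-S$. Both are connected, bridgeless and smaller than $\Gamma$. If $v=o$, the value and the bound both factorize. If $v\ne o$, condition on $\omega_v$ and average over the labels in $S$. By induction, the result is a function of $\omega_v$ bounded by
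\[
\rho^{\deg_{\Gamma'}(v)/2}\prod_{e\in\Gamma'}\|Q_e\|\prod_{u\in S}\kappa\rho^{\deg(u)/2-1}.
\]
Divide the function by this bound, absorb it into $a_v$, and apply the induction hypothesis to $\Gamma''$. Since $\deg(v)=\deg_{\Gamma'}(v)+\deg_{\Gamma''}(v)$, the claim follows.

\emph{Graphs without a cut vertex.} Fix an edge $e_*$ from $o$ to some $v_*$. By the $st$-numbering theorem~\cite{LEC}, the vertices of a graph without a cut vertex can be ordered as $o=v_0,v_1,\dots,v_N=v_*$ so that each $v_j$ with $0<j<N$ has an earlier and a later neighbor. (For two vertices this is trivial.) Orient every edge except $e_*$ from its earlier to its later end, and orient $e_*$ from $v_*$ to $o$. Since $\deg(v_*)\ge2$, each vertex $v\neq o$ now has $r\ge1$ incoming and $r'\ge1$ outgoing edges.

Let $Y_v^{\rm in}$ and $Y_v^{\rm out}$ be the tensor products of the $y_{v,e}$ over the incoming and the outgoing edges, and put $T_v=\E[a_vY_v^{\rm out}(Y_v^{\rm in})^\top]$. View a tensor $\Theta\in(\R^D)^{\otimes r}$ as a $D\times D^{r-1}$ matrix, and let $y$ be the first factor of $Y_v^{\rm in}$. By~\eqref{eq:y},
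\[
\E(\Theta\cdot Y_v^{\rm in})^2\le\rho^{r-1}\,\E|\Theta^\top y|^2\le\kappa\rho^{r-1}|\Theta|^2,
\]
where $|\Theta|$ is the Euclidean norm. The same holds for $Y_v^{\rm out}$, so Cauchy--Schwarz gives $\|T_v\|\le\kappa\rho^{(r+r')/2-1}$.

Now start from the tensor $\bigotimes_{e\ni o,\,e\ne e_*}y_{o,e}$. For $j=1,\dots,N$, act on the factors indexed by the edges entering $v_j$, first with their edge matrices and then with $T_{v_j}$, leaving the other factors unchanged. At the end only the factor $e_*$ remains. Applying its edge matrix and pairing with $y_{o,e_*}$ gives $\operatorname{val}(\Gamma)$, because the labels are independent. Tensoring an operator with the identity preserves its norm, so the bound follows.
\end{proof}

\section{Moments of the fluctuations}\label{app:moments}

The next lemma does not require $\mu$ to solve~\eqref{eq:mu}.

\begin{lemma}\label{lem:mom}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(F)} or \textup{(S)}. Let $\mu$ be a deterministic path, continuous in the case of SGF, with $|\nabla\ell_i(A_i\mu_s)|\le B$ for all $i$ and $s\le t$, where $B\ge1$. Let $\xi$ solve~\eqref{eq:xi}, and suppose $\eps=\gb B^2\le1/(2\kappa^2)$. Then for $m_1,\dots,m_q\in[J]$ with sum $m$, and vectors $u_1,\dots,u_q$ of norm at most $\sqrt\rho$,
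\[
\Big|\E\prod_{j=1}^qu_j\cdot\xi_t^{m_j}\Big|\le c_q\,\eps^{\lceil m/2\rceil},
\]
where $c_q$ may also depend on $q$. In particular, $\|A_i\xi_t^k\|_q\le c_q\eps^{k/2}$ for all $i$, all $k\le J$ and all $q$.
\end{lemma}

\begin{proof}
The last claim follows from the first by taking $q$ even and all $u_j$ equal to one row of $A_i$.

\emph{Step 1: discrete time.} For SGD put $h=\gamma$. For SGF use the Euler scheme for~\eqref{eq:xi} with a step $h\le\gamma$ that divides $t$. Given the lower orders, each $\xi^k$ solves a linear equation with continuous deterministic coefficients. By induction on $k$, the scheme therefore converges in every $L^q$ as $h\to0$, with all other parameters fixed. So it suffices to prove the bound in discrete time, uniformly in $h$. Write $\zeta_s\in\R^n$, $s\in h\mathbb N$, for the increments of $\eta$. They are independent and centered.

Call a probability distribution on $[n]^b$ a \emph{coupling} if each of its $b$ marginals is uniform. The only further property of the noise that we need is this:
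\begin{quote}
$(*)$\quad The function $(i_1,\dots,i_b)\mapsto\E\prod_{j\le b}\zeta_{s,i_j}$ equals $(\gamma h)^{b/2}$ times a sum, with signs, of couplings. The number of terms depends only on $b$.
\end{quote}
For SGD, expand $\gamma^b\prod_j(\mathbf 1\{I_s=i_j\}-1/n)$, and read each factor $1/n$ as the law of a new independent uniform index. For SGF, Wick's formula reduces $(*)$ to $b=2$, where $\delta_{ij}/n-1/n^2$ is a difference of two couplings. Since tensor products of couplings are couplings, $(*)$ also holds for a product of such moments with $b$ factors $\zeta_s$ in total. Note that $(\gamma h)^{b/2}\le h\gamma^{b-1}$ for $b\ge2$.

\emph{Step 2: trees.} Write $(\nabla L)^{[k]}=H(\mu)\xi^k+P^k$. The term $P^k$ is an average over $i$ of terms $\nabla^rg_i(\mu)[\xi^{k_1},\dots,\xi^{k_r}]/r!$ with $r\ge2$ and $k_1+\dots+k_r=k$. As $\E\xi^k=0$,
\begin{equation}\label{eq:duhamel}
\xi_t^k=-\sum_{s<t}U(t,s)\Big(h\,(P_s^k-\E P_s^k)+\sum_i\zeta_{s,i}\,g_{i,s}^{[k-1]}\Big).
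\end{equation}
Here $U(t,s)$ is the time-ordered product of the matrices $I-hH(\mu_{s'})$, $s<s'<t$, composed with the projection onto the invariant subspace $V$. We have $\|H\|\le2\kappa^2$ and $h\le\eps$, so $h\|H\|\le1$. Thus $\|U(t,s)\|\le e^{2\kappa^2T}$ in case (F), and $\|U(t,s)\|\le(1-h\lambda)^{(t-s)/h-1}$ in case (S). If $x_{i,1},\dots,x_{i,K}$ are the rows of $A_i$, then
\[
\nabla^rg_i(\mu)[v_1,\dots,v_r]=\sum_{l_0,\dots,l_r\in[K]}\partial_{l_0\cdots l_r}\ell_i(A_i\mu)\;x_{i,l_0}\prod_{j=1}^r(x_{i,l_j}\cdot v_j).
\]

Iterating~\eqref{eq:duhamel} expresses $u\cdot\xi^k_t$ as a linear combination of boundedly many terms with bounded coefficients. Each term is indexed by a rooted tree and a choice of row indices. The root carries $u$ and the time $t$, and has one child. Every other vertex $v$ has a time $s_v$ and a sample index $i_v$, both summed over, and times strictly decrease away from the root. Such a vertex is of one of two types:
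\begin{itemize}
\item a \emph{drift vertex}, which has at least two children and carries the factor $h/n$;
\item a \emph{noise vertex}, which has any number of children. There are exactly $k$ of these.
\end{itemize}
Each non-root vertex carries a partial derivative of $\ell_{i_v}$, bounded by $B$ at a leaf and by $\kappa$ elsewhere. Each edge carries a propagator $U$, paired with the vectors at its two ends. All these factors are deterministic. The only random factor is the variable $Z$ of the root's child, defined recursively by products over the children $v'$ of $v$:
\[
Z_v=\zeta_{s_v,i_v}\prod_{v'}Z_{v'}\quad\text{(noise vertex)},\qquad
Z_v=\prod_{v'}Z_{v'}-\E\prod_{v'}Z_{v'}\quad\text{(drift vertex)}.
\]
Every $Z_v$ is centered. At a noise vertex this holds because all descendants have earlier times.

\emph{Step 3: cancellations.} Multiply $q$ such terms and identify their roots with one vertex $o$. Let $Z$ be the product of the $q$ random factors. Fix all the times, and group the $m$ noise vertices into \emph{classes} of equal time. We claim that $\E Z=0$ if either of the following holds:
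\begin{enumerate}[label=(\roman*)]
\item some class consists of a single vertex $v$;
\item for some $v\ne o$, the noise vertices of the subtree of $v$ (including $v$) form a union of classes.
\end{enumerate}
Let $X=\zeta_{s_v,i_v}$ in case (i) and $X=Z_v$ in case (ii). Then $X$ is centered, and it involves only times that occur at no other noise vertex. Move from $v$ towards the root. At each vertex on the way, the variable has the form $XY$ with $Y$ a function of the noise at the remaining times; at a drift vertex this form persists because the subtracted expectation is zero. Hence $Z$ has this form too, and $\E Z=0$.

\emph{Step 4: the remaining graphs.} Suppose neither (i) nor (ii) holds. Merge each class into one vertex, and call the resulting multigraph $\Gamma$. It has no self-loop, since the two ends of an edge have different times.

It also has no bridge. Consider the edge $e$ between $v$ and its parent. Since (ii) fails, a noise vertex in the subtree of $v$ has been merged with a noise vertex outside it. Go down from $v$ to this merged vertex, then up to $o$ from the outside vertex, then down to the parent of $v$. This walk avoids $e$.

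Expand the subtractions in $Z$. Then $\E Z$ is a sum, with signs, of boundedly many products of moments, in each of which every noise vertex appears exactly once. Each product factorizes over the classes, and we apply $(*)$ to each class. The sum over all sample indices now becomes a sum of boundedly many multiples of values $\operatorname{val}(\Gamma)$. The label of a drift vertex is a uniform index. The label of a class is the tuple of its indices, drawn from a coupling. Because the marginals are uniform, (A2) gives~\eqref{eq:y}.

Let $N$ be the number of non-root vertices of $\Gamma$, and $E$ the number of edges. Before merging, there was one edge for each non-root vertex. So, summing over the sizes $b\ge2$ of the classes,
\[
\sigma:=E-N=\sum(b-1)\ge\lceil m/2\rceil,\qquad\sum_{v\ne o}\Big(\frac{\deg v}2-1\Big)=\sigma-\frac q2 .
\]
The drift vertices and the classes contribute a prefactor at most $h^N\gamma^\sigma$. The derivatives contribute at most $c_qB^m\le c_qB^{2\sigma}$. The vectors at the root contribute at most $\rho^{q/2}$. By Lemma~\ref{lem:graph}, the contribution of the fixed times is at most
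\[
c_q\,(\gamma\rho B^2)^\sigma\,h^N\prod_e\|U_e\|\le c_q\,\eps^{\lceil m/2\rceil}\,h^N\prod_e\|U_e\| .
\]

\emph{Step 5: summing over times.} There are boundedly many partitions into classes. Fix one. It remains to show that the sum of $h^N\prod_e\|U_e\|$ over the $N$ times is at most $c_q$. This is clear in case (F). In case (S), choose for each non-root vertex of $\Gamma$ one edge that leads to a parent. Times increase along these edges, so they form a spanning tree. Bound the other propagators by $1$, and sum over the times starting from the leaves of the spanning tree. Each sum contributes at most $h\sum_{j\ge0}(1-h\lambda)^j=1/\lambda$.
\end{proof}

\section{Proofs of the general results}\label{app:main}

We repeatedly use the following consequence of (A2): for any $r_1,\dots,r_n\in\R^K$,
\begin{equation}\label{eq:avg}
|\av{A_i^\top r_i}|^2\le\kappa\av{|r_i|^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:defect}

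We prove slightly more. Suppose that the right-hand side of~\eqref{eq:mu} has an additional deterministic term $f_t\,\dd t$, with $f_t\in V$ and $|f_t|\le\delta\le1$. We call $\delta$ the \emph{defect}. We show that \eqref{eq:strong} and~\eqref{eq:weak} hold with $\eps^{M+1}+\delta$ in place of $\eps^{M+1}$. Put $\hat w=\mu+\sum_{m\le J}\xi^m$.

\paragraph{Taylor remainders --}
Let $0\le j\le J$, and let $\varphi$ be a function on $\R^K$ whose derivatives of orders $1,\dots,j+1$ are bounded by $\kappa$. Put $F(w)=\varphi(Aw)$. By the chain rule, the derivative of order $j+1$ of $\theta\mapsto F(\mu+\sum_m\theta^m\xi^m)$ is bounded on $[0,1]$ by $c$ times a sum of boundedly many products $\prod_l|A\xi^{m_l}|$ with $\sum_lm_l\ge j+1$. For $A=A_i$, Taylor's formula, H\"older's inequality and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:taylor}
\Big\|F(\hat w)-\sum_{m=0}^jF^{[m]}\Big\|_2\le c\,\eps^{(j+1)/2}.
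\end{equation}
When $j=J$ the first derivative of $\varphi$ does not appear, because the inner polynomial has degree $J$. No bound on it is then needed.

Apply~\eqref{eq:taylor} to $\varphi=\nabla\ell_i$ with $j=J$ and $j=J-1$. The ridge term is linear and leaves no remainder, so
\[
\nabla L(\hat w)-\sum_{m=0}^J(\nabla L)^{[m]}=\av{A_i^\top r_i},\qquad
g_i(\hat w)-\sum_{m=0}^{J-1}g_i^{[m]}=A_i^\top r_i',
\]
with $\E|r_i|^2\le c\eps^{J+1}$ and $\E|r_i'|^2\le c\eps^J$.

\paragraph{Stability --}
Let $\Delta=w-\hat w$, which lies in $V$. Subtracting the sum of \eqref{eq:xi} and~\eqref{eq:mu} from~\eqref{eq:dyn} gives
\[
\dd\Delta=-(\bar H\Delta+b)\,\dd t-\sum_iv_i\,\dd\eta_i,\qquad b=\av{A_i^\top r_i}+f,\qquad v_i=g_i(w)-g_i(\hat w)+A_i^\top r_i',
\]
where $\bar H$ is the average of $H$ over the segment from $\hat w$ to $w$. Put $y_t=\E|\Delta_t|^2$. By~\eqref{eq:avg}, $\E|b|^2\le c(\eps^{J+1}+\delta^2)$. By (A1) and (A2),
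\[
\gamma\av{\E|v_i|^2}\le2\gamma\rho\,\av{\kappa^2\,\E|A_i\Delta|^2+\E|r_i'|^2}\le c\,\eps y+c\,\eps^{J+1}.
\]
Consider case (S). For SGF we have $-2\Delta\cdot(\bar H\Delta+b)\le-\lambda|\Delta|^2+|b|^2/\lambda$. For SGD, convexity of the square gives
\[
|(I-\gamma\bar H)\Delta-\gamma b|^2\le\big((1-\gamma\lambda)|\Delta|+\gamma|b|\big)^2\le(1-\gamma\lambda)|\Delta|^2+\gamma|b|^2/\lambda .
\]
With~\eqref{eq:iso}, both dynamics therefore satisfy
\[
\dd y\le\big((-\lambda+c\eps)\,y+c(\eps^{J+1}+\delta^2)\big)\dd t,\qquad y_0=0 .
\]
In case (F) the same holds with $c$ in place of $-\lambda$, since $\|\bar H\|\le2\kappa^2$. For small $\eps$, Gr\"onwall's inequality gives $y_t\le c(\eps^{J+1}+\delta^2)$ in both cases. As $J+1=2M+2$, this is~\eqref{eq:strong}.

\paragraph{Test risk --}
Given $A_*$, Lemma~\ref{lem:mom} and homogeneity yield $\|A_*\xi^m\|_q\le c_q\eps^{m/2}\|A_*\|/\sqrt\rho$. All moments of $\|A_*\|/\sqrt\rho$ are bounded by (A3). The argument for~\eqref{eq:taylor}, with $\varphi=\ell_*$ and $j=J$, thus gives $|\E R(\hat w_t)-R_M(t)|\le c\eps^{M+1}$. Moreover,
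\[
|R(w)-R(\hat w)-\nabla R(\mu)\cdot\Delta|\le\kappa\,\E_*\big[(|A_*(\hat w-\mu)|+|A_*\Delta|)\,|A_*\Delta|\big].
\]
Since $\E_*|A_*\Delta|^2\le\kappa|\Delta|^2$, the right-hand side has expectation at most $c(\sqrt\eps+\sqrt y)\sqrt y\le c\sqrt y$. This proves~\eqref{eq:weak}.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

Take $B=\kappa$, so that $\eps=\kappa^2\gb$, and let $(\mu,C)$ solve~\eqref{eq:one}.

\paragraph{A priori bounds --}
In case (S) we have $\lambda_0\ge\lambda$, and hence $V=\R^D$. Indeed, for a unit vector $u\in V$ and all $s>0$, the bound on $\nabla\ell_i$ gives $\lambda s\le u\cdot(\nabla L(su)-\nabla L(0))\le\lambda_0s+c$.

Since $0\preceq\Sigma\preceq\kappa^3I$, the second equation in~\eqref{eq:one} gives $\|C_t\|+\|\dot C_t\|\le c\gamma$. For any matrix $Q$,
\[
\nabla^3L(w)[Q]=\av{A_i^\top\,\nabla^3\ell_i(A_iw)[A_iQA_i^\top]}.
\]
Together with~\eqref{eq:avg} and (A1)--(A3), this gives
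\begin{equation}\label{eq:Q}
\begin{gathered}
|\nabla^3L(w)[Q]|+|\Tr(\nabla^2R(w)Q)|\le c\rho\|Q\|,\\
|\nabla^3L(w)[Q]-\nabla^3L(w')[Q]|\le c\rho\|Q\|\,|w-w'|.
\end{gathered}
\end{equation}
In particular $|\dot\mu+\lambda_0\mu|\le c$. So the solution is global, and $|\mu_t|$, $|\dot\mu_t|$ and $|\nabla R(\mu_t)|$ are at most $c$.

\paragraph{SGF --}
Define $\xi^1,\xi^2,\xi^3$ by~\eqref{eq:xi} along this path $\mu$. Then $\E\,\xi_t^1(\xi_t^1)^\top=C_t$. As the $\xi^m$ are centered,
\[
\sum_{m=0}^2\E(\nabla L)^{[m]}=-\dot\mu,\qquad\sum_{m=0}^2\E R^{[m]}=\mathcal E .
\]
The terms with $m=3$ involve only the moments $\E[A\xi^1\otimes A\xi^2]$ and $\E(A\xi^1)^{\otimes3}$, with $A=A_i$ or $A_*$. Since $\lceil3/2\rceil=2$, Lemma~\ref{lem:mom}, \eqref{eq:avg} and (A3) give
\begin{equation}\label{eq:three}
|\E(\nabla L)^{[3]}|+|\E R^{[3]}|\le c\,\gb^2 .
\end{equation}
Thus $\mu$ solves~\eqref{eq:mu} with defect $c\gb^2$, and Appendix~\ref{app:defect} gives the first bound.

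\paragraph{SGD --}
Restrict $\mu$ to $\gamma\mathbb N$ and define $\xi$ by the discrete version of~\eqref{eq:xi}. The bound~\eqref{eq:three} holds as before. The covariance $\tilde C$ of $\xi^1$ satisfies
\[
\tilde C_{t+\gamma}=(I-\gamma H(\mu_t))\,\tilde C_t\,(I-\gamma H(\mu_t))+\gamma^2\Sigma(\mu_t).
\]
Because $|A_i(w-w')|\le\sqrt\rho\,|w-w'|$, the maps $H$ and $\Sigma$ are $c\sqrt\rho$-Lipschitz in operator norm. Hence $\dot C$ is $c\gamma\sqrt\rho$-Lipschitz in time, and $C$ satisfies the recursion above up to an error $c\gamma^3\sqrt\rho$ per step. Summing these errors, with geometric weights in case (S), gives
\[
\rho\,\|\tilde C_t-C_t\|\le c\gamma^2\rho^{3/2}=c\,\gamma^{1/2}\gb^{3/2}\le c(\gamma+\gb^3).
\]
By~\eqref{eq:Q}, replacing $C$ by $\tilde C$ changes the drift of $\mu$, and the value of $\mathcal E$, by at most $c(\gamma+\gb^3)$. Also by~\eqref{eq:Q}, $\dot\mu$ is $c$-Lipschitz in time, so $|(\mu_{t+\gamma}-\mu_t)/\gamma-\dot\mu_t|\le c\gamma$. Therefore $\mu$ solves the discrete equation~\eqref{eq:mu} with defect $c(\gb^2+\gamma)$, and Appendix~\ref{app:defect} gives the second bound.\qed

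\subsection{Proof of Proposition~\ref{prop:counter}}

Let $e_0,\dots,e_N$ be the standard basis of $\R^D$, and take $n=2N+1$, $\lambda_0=0$ and $w_0=0$. For each $j\in[N]$ use two samples with input $x_j=e_0+\sqrt N e_j$ and losses $z-\sin z\pm z$. The last sample has input $x_0=\sqrt Ne_0$ and loss $1-\cos z$. Let
\[
R(w)=\tfrac12\E_*(x_*\cdot w+x_*\cdot e_0)^2=\tfrac12|w+e_0|^2,\qquad x_*\sim\mathcal N(0,I_D).
\]
The matrix $S=\frac2n\sum_{j\ge1}x_jx_j^\top$ has norm $4N/n\le2$, so the empirical covariance has norm at most $5/2$. Also $\E_*e^{|x_*|^2/D}=(1-2/D)^{-D/2}\le e^2$. The hypotheses therefore hold with $\kappa=8$ and $\rho=D$. With $z_j=x_j\cdot w$,
\begin{align*}
\nabla L(w)&=\frac2n\sum_{j\ge1}(1-\cos z_j)\,x_j+\frac{\sin z_0}{n}\,x_0,\\
\nabla^3L(w)[C]&=\frac2n\sum_{j\ge1}\cos z_j\,(x_j^\top Cx_j)\,x_j-\frac{\sin z_0}n\,(x_0^\top Cx_0)\,x_0 .
\end{align*}
In particular $w^{\rm GF}\equiv0$. Write $\approx$ for equality up to $O(\gb^2+N^{-1/2})$, uniformly in $t\le4$.

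Let $(\mu,C)$ solve~\eqref{eq:one}. We know that $\|C\|\le c\gamma$. Since $\nabla L(0)=0$, the bound~\eqref{eq:Q} and Gr\"onwall's inequality give $|\mu|\le c\gb$. By symmetry and uniqueness, the coordinates $1,\dots,N$ of $\mu$ are equal. Hence $|x_j\cdot\mu|\le2|\mu|\le c\gb$ for $j\ge1$. It follows that, in operator norm,
\[
H(\mu)=\alpha\,e_0e_0^\top+O(\gb),\qquad\Sigma(\mu)=S+\alpha'\,e_0e_0^\top+O(\gb),\qquad|\alpha|,|\alpha'|\le1 .
\]
Insert this in the equation for $C$. For $j\ge1$, the $O(\gb)$ terms contribute $O(\gb^2)$ to $x_j^\top\dot Cx_j$ and to $\Tr\dot C$. The rank-one terms contribute $O(\gamma\sqrt N)$, because $x_j\cdot e_0=1$. Therefore
\[
x_j^\top\dot Cx_j\approx\gamma\,x_j^\top Sx_j=\frac{2\gamma}n\big((N+1)^2+N-1\big)\approx\gb,\qquad\Tr\dot C\approx\gamma\Tr S\approx\gb .
\]
So $x_j^\top C_tx_j\approx\gb t$ and $\Tr C_t\approx\gb t$. The same computation applies to $C^0$.

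The last sample contributes only $O(N^{-1/2})$ to $\dot\mu$, whatever the value of $x_0\cdot\mu$. Hence $e_0\cdot\dot\mu\approx-\gb t/2$. By Theorem~\ref{thm:one},
\[
G(t)\approx e_0\cdot\mu_t+\tfrac12|\mu_t|^2+\tfrac12\Tr C_t\approx\gb\Big(\frac t2-\frac{t^2}4\Big),\qquad\text{whereas}\qquad G_{\rm Gauss}(t)\approx\frac{\gb t}2 .
\]
In the linearized equation, by contrast, the last sample contributes $H(0)=\frac Nn e_0e_0^\top$. This gives $e_0\cdot\dot\nu\approx-\frac12e_0\cdot\nu-\frac12\gb t$, so $e_0\cdot\nu_t\approx-\gb(t-2+2e^{-t/2})$ and
\[
G_{\rm Taylor}(t)\approx\gb\Big(2-\frac t2-2e^{-t/2}\Big).
\]
Setting $t=4$ completes the proof.\qed

\section{Weak features: proofs}\label{app:weak}

\subsection{Proof of Corollary~\ref{cor:weak}}

An $n\times d$ standard Gaussian matrix $X$ satisfies $\mathbb P(\|X\|>\sqrt n+\sqrt d+s)\le e^{-s^2/2}$ for $s\ge0$~\cite{DS}. Take $s=\sqrt n$ and $\rho=(2+\sqrt\psi)^2n$. With probability at least $1-e^{-n/2}$, the matrix of inputs has $\|X\|^2\le\rho$. On this event, for every $\sub$, we have $\|A_i\|^2\le\rho$ and $\av{A_i^\top A_i}\preceq(2+\sqrt\psi)^2I$. For the test sample, $\E_*A_*^\top A_*=I$. Since $\rho\ge\max(4,d)$,
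\[
\E_*\exp(\|A_*\|^2/\rho)\le(1-2/\rho)^{-d/2}\le e^{2d/\rho}\le e^2 .
\]
So the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:one} hold with $\kappa$ depending only on $\kappa_0$ and $\psi$, and $\gb=\gamma'(2+\sqrt\psi)^2/\psi$. If $\ell$ is convex and $\lambda_0>0$, then (S) holds with $\lambda=\lambda_0$.\qed

\subsection{Proof of Proposition~\ref{prop:square}}

Here $\nabla L$ is affine, so~\eqref{eq:mu} reads $\dd\mu=-\nabla L(\mu)\,\dd t$, and $\E w_t=\mu_t$. Since $0\preceq H\preceq\kappa I$ and $\gamma\kappa\le1$, the propagators are contractions and $L(\mu_t)\le L(w_0)$. Put $\Delta^m=w-\mu-\sum_{k\le m}\xi^k$. Then $\E R(w)-R(\mu)=\frac12\E|\Delta^0|^2$, and for $m\ge1$,
\[
\dd\Delta^m=-H\Delta^m\,\dd t-\sum_iA_i^\top A_i\Delta^{m-1}\,\dd\eta_i .
\]
The process $\xi^m$ solves the same equation with noise coefficients $A_i^\top A_i\xi^{m-1}$ if $m\ge2$, and $g_i(\mu)$ if $m=1$. Hence $\E\,\xi^m(\Delta^m)^\top$ solves a linear equation started at zero. Its source is linear in $\E\,\xi^{m-1}(\Delta^{m-1})^\top$ if $m\ge2$, and in $\E\Delta^0=0$ if $m=1$. By induction it vanishes. Since $\Delta^{m-1}=\xi^m+\Delta^m$,
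\[
\E|\Delta^0|^2=\sum_{m=1}^M\E|\xi^m|^2+\E|\Delta^M|^2,
\]
which gives the lower bound.

Let $y_m=\E|\Delta^m|^2$. We have $\av{|g_i(w)|^2}\le2\rho L(w)$ and $2\E L(w)\le2L(w_0)+\kappa y_0$. So~\eqref{eq:iso} gives
\[
\dd y_0\le\gb\,(2L(w_0)+\kappa y_0)\,\dd t,\qquad\dd y_m\le\kappa\gb\,y_{m-1}\,\dd t\quad(m\ge1).
\]
Therefore $y_0(t)\le\frac{2L(w_0)}\kappa(e^{\kappa\gb t}-1)$, and integrating $M$ times gives the upper bound. For SGD the integrals are left Riemann sums of increasing upper bounds, so the same estimates hold.\qed

\end{document}
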